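\documentclass{llncs}
\usepackage{times}
\usepackage{amssymb,amsmath}

\newcommand{\est}[1]{\underline{s_{#1}}}
\newcommand{\lst}[1]{\overline{s_{#1}}}
\newcommand{\ect}[1]{\underline{e_{#1}}}
\newcommand{\lct}[1]{\overline{e_{#1}}}

\begin{document}

\title{The Energetic Reasoning Fixpoint Is\\ Weakly NP-Complete at Capacity Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\sloppy

\begin{abstract}
Energetic Reasoning (ER) for the Cumulative constraint comes as a checker and as a filter.
One call of either is polynomial, but a solver calls the filter until no bound moves.
We prove that, with times written in binary, deciding whether this loop ends without failure
is NP-complete, already for one resource of capacity 3 and heights 1 and 2.
The same instances are hard for every sound algorithm that reaches a fixpoint of the
Time-Table and Time-Table Edge-Finding rules, whatever else it deduces.
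For capacity 4, the Strong Exponential Time Hypothesis excludes time
$H^{1-\varepsilon}n^{O(1)}$ for $n$ activities and horizon $H$, which matches the plain loop.
When the capacity is part of the input, NP-hardness extends to Time-Table combined with classical
Edge-Finding. Finally, with polynomially large heights, deciding whether one call of ER adjusts
any bound is at least as hard as 3SUM.
\end{abstract}

\section{Introduction}

In the Cumulative Scheduling Problem (CuSP), a set $\mathcal{A}$ of $n$ activities shares a resource
of capacity $C$. An activity $a$ has a length $p_a\ge 1$ and a height $1\le h_a\le C$, both given integers.
Its start $s_a$ is an integer variable that ranges over an interval, and its end is $e_a=s_a+p_a$.
A schedule is a choice of starts such that
\[
\forall t\in\mathbb{Z}:\quad \sum_{a\,:\,s_a\le t<e_a} h_a\le C .
\]

Constraint solvers handle this NP-hard problem through the \textsf{Cumulative} constraint~\cite{AB93},
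which they filter with polynomial rules. Among these are Time-Table (TT)~\cite{LBC12},
Edge-Finding (EF)~\cite{MV08}, Time-Table Edge-Finding (TTEF)~\cite{Vil11,SFS12} and
Energetic Reasoning (ER)~\cite{BLN99}. ER is strong but slow. Derrien and Petit~\cite{DP13} therefore
accelerated its checker, which only detects failures, and proposed to leave the filtering to TT.
Later work has made one call of the ER filter much cheaper. A solver, however, repeats the call
until it obtains a fixpoint, and this fixpoint is what the search uses.

This article shows that the fixpoint itself is hard, however it is computed.
With times in binary, its existence is NP-complete for $C=3$ and heights in $\{1,2\}$.
For $C=4$, the plain loop has the optimal exponent in the horizon, unless the Strong Exponential
Time Hypothesis (SETH) fails. Both lower bounds hold for TT with TTEF, and adding further sound rules does not
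remove them. For unbounded capacity, NP-hardness holds for TT with EF as well.
In contrast, the combination of TT and the checker proposed in~\cite{DP13} can be run to its fixpoint
in polynomial time. We also give evidence that, for large heights, even one call of the filter costs more than
one call of the checker.

\section{Background}

A \emph{domain} gives each start a nonempty interval $[\est a,\lst a]$. We put
$\ect a=\est a+p_a$ and $\lct a=\lst a+p_a$. The \emph{window} of $a$ is $[\est a,\lct a)$, and its
two \emph{extreme placements} are $[\est a,\ect a)$ and $[\lst a,\lct a)$.
Its \emph{mandatory part} $M_a=[\lst a,\ect a)$ is the intersection of all its placements.
For a set $\Omega$ of activities, let $E_\Omega=\sum_{a\in\Omega}h_ap_a$, and let
$I_\Omega=[\est\Omega,\lct\Omega)$ be the smallest interval containing their windows.
The \emph{horizon} is $H=|I_{\mathcal A}|$. Intervals have integer ends.
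The least overlap of a placement of $a$ with $I=[t_1,t_2)$ is
\[
MI^a(I)=\max\bigl(0,\min(p_a,\;t_2-t_1,\;\ect a-t_1,\;t_2-\lst a)\bigr).
\]
The ER checker fails if $\sum_a h_aMI^a(I)>C|I|$ for some $I$. The filters can be described by the
domains on which they stop.

\begin{definition}\label{def:stable}
A domain is \emph{ER-stable} if, for every activity $a$, extreme placement $P$ of $a$ and interval $I$,
\begin{equation}\label{eq:er}
h_a|P\cap I|+\sum_{b\ne a}h_b\,MI^b(I)\le C|I| .
\end{equation}
It is \emph{TT-stable} if this holds for the intervals $I=[t,t+1)$, on which $MI^b(I)$ indicates whether $t\in M_b$.

It is \emph{TTEF-stable} if it is TT-stable and, for all such $a,P$ and every nonempty set
$\Omega\not\ni a$ of unfixed activities,
\begin{equation}\label{eq:ttef}
h_a|P\cap I_\Omega|+E_\Omega+\sum_{b\notin\Omega\cup\{a\}}h_b|M_b\cap I_\Omega|\le C|I_\Omega| .
\end{equation}

It is \emph{EF-stable} if it is TT-stable and, for every $a$ and nonempty $\Omega\not\ni a$ such that
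$\mathit{rest}=E_\Omega-(C-h_a)|I_\Omega|$ is positive,
\begin{equation}\label{eq:ef}
E_{\Omega\cup\{a\}}>C\bigl(\lct\Omega-\est{\Omega\cup\{a\}}\bigr)
\quad\Longrightarrow\quad \est a\ge\est\Omega+\mathit{rest}/h_a ,
\end{equation}
and the same holds with time reversed.
\end{definition}

The last two notions keep only the parts of the TTEF and EF rules that we need.
An ER-stable domain is TTEF-stable, because $MI^b(I)\ge|M_b\cap I|$ and $MI^b(I_\Omega)=p_b$ for $b\in\Omega$.

Suppose that (\ref{eq:er}) is violated by the earliest placement of $a$, and let
$\Delta=C|I|-\sum_{b\ne a}h_bMI^b(I)$. The ER filter fails if $\Delta<0$. Otherwise it raises $\est a$ to
$t_2-\lfloor\Delta/h_a\rfloor$, and fails if no start is left. Latest placements are treated symmetrically.
The placement at any removed start violates (\ref{eq:er}), and $MI$ only grows on subdomains.
Hence every ER-stable subdomain survives the adjustment, and in particular so does every schedule.
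In any order of adjustments, the loop thus fails if there is no ER-stable subdomain, and otherwise ends on the greatest one.
We call it the \emph{ER fixpoint}. At most $nH$ adjustments are made, so the loop takes $H\,n^{O(1)}$
arithmetic operations.

\begin{definition}
Let \textup{R} be \textup{TTEF} or \textup{EF}. An algorithm is \emph{R-saturating} if, on every instance,
it either correctly reports that there is no schedule, or returns an \textup{R}-stable subdomain that contains
all schedules.
\end{definition}

This covers any collection of sound filters that includes TT and R and is run until nothing changes.
It also covers methods that do not iterate at all. The ER loop is TTEF-saturating.

\paragraph{\bf The cost of one call}
The algorithms of Baptiste et al.~\cite{BLN99} take $O(n^2)$ time to check and $O(n^3)$ time to filter.
Derrien and Petit reduced the sets of intervals that these algorithms inspect~\cite{DP13,DP14}.
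The checker has since been brought to $O(n\log^2n)$~\cite{OQ18} and $O(n\alpha(n)\log n)$~\cite{CSJP22},
and the filter to $O(n^2\log n)$~\cite{Tes18} and $O(n^2)$~\cite{CPSJ20}.

\paragraph{\bf The cost of a fixpoint}
The closest work is that of Mercier and Van Hentenryck~\cite{MV07}. They reach the EF fixpoint in
strongly polynomial time for disjunctive resources, and for cumulative resources when bounds move in one
direction only. They also show that iterating energetic operators, or cumulative EF in both directions,
is not strongly polynomial. Slow iteration does not make a fixpoint hard: difference constraints also
propagate slowly, and a shortest path algorithm finds their fixpoint. The NP-hardness of the CuSP does not settle
the matter either, since ER is only a relaxation.

Bordeaux et al.~\cite{BKNV11} proved NP-completeness for the fixpoint of a system of linear inequalities,
using a theorem of Lagarias~\cite{Lag85}. We borrow their observation that the bounds of a stable domain solve a
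monotone system. Eisenbrand and Rothvo\ss~\cite{ER08} proved NP-hardness for another fixpoint, the response time
of periodic tasks. In both works, large coefficients or periods are given in the input. Here there is a single
constraint, and in our main result no height exceeds two.

We address two questions.
\begin{enumerate}
\item Can the ER fixpoint, or a sound strengthening of it, be computed in polynomial time?
\item Can one call of the ER filter be made nearly linear, like the checker?
\end{enumerate}
For TT the first answer is yes. We give a proof for comparison, without claiming novelty; saturation in one direction
appears in~\cite{LBC12}.

\begin{proposition}\label{prop:tt}
With $n^{O(1)}$ arithmetic operations one can find the greatest TT-stable subdomain, or show that there is none.
\end{proposition}
\begin{proof}
A \emph{left pass} treats the activities by increasing $\lst a$. While the earliest placement of $a$
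causes an overload at a time $t$ that it covers, raise $\est a$ to $\min\{\ect b: b\ne a,\ t\in M_b\}$, and fail if no start is left.
This removes only starts that cause an overload, and happens at most $n$ times for each $a$.
Activities treated after $a$ gain mandatory parts only from time $\lst a$ on, where the earliest placement of $a$
coincides with $M_a$. So after the pass, either the mandatory parts alone cause an overload and we fail,
or all earliest placements pass the TT test. Alternate left passes with symmetric right passes.

Whether an earliest placement and some given mandatory parts have a common point depends only on the earliest
times and on the relation $\{(b,c):\lst b<\ect c\}$. If a right pass leaves this relation unchanged, the domain
is therefore TT-stable. The relation only grows, so $O(n^2)$ passes suffice. \qed
\end{proof}

\section{The Hardness of the Fixpoint}

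Numbers are written in binary. SETH~\cite{IP01} states that for every $\varepsilon>0$ there is a $d$ such that
$d$-SAT on $k$ variables cannot be solved in time $O(2^{(1-\varepsilon)k})$.

\begin{theorem}\label{th:np}
Consider the instances with $C=3$ and heights in $\{1,2\}$. Deciding whether the ER fixpoint exists is NP-complete,
and computing it is $\mathrm{FP}^{\mathrm{NP}}$-complete under metric reductions.
Unless $\mathrm{P}=\mathrm{NP}$, no TTEF-saturating algorithm runs in polynomial time on these instances.
\end{theorem}

\begin{theorem}\label{th:seth}
Assume SETH and let $0<\varepsilon<1$. On the instances with $C=4$ and heights in $\{1,2\}$, no algorithm running in time
$H^{1-\varepsilon}n^{O(1)}$ decides whether the ER fixpoint exists, and none is TTEF-saturating.
\end{theorem}

\begin{theorem}\label{th:ef}
When $C$ and the heights are part of the input, no EF-saturating algorithm runs in polynomial time unless
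$\mathrm{P}=\mathrm{NP}$.
\end{theorem}

We first characterize what saturation computes on a family of instances that encode monotone inequalities.
Long activities carry numbers along the time axis, in either direction, and energy balances combine these numbers.
We then show that capacity 3 is enough to evaluate a function $f$ with $f(x)=x$ if the bits of $x$ satisfy a given formula,
and $f(x)=x+1$ otherwise. The requirement $x\ge f(x)$ pushes a bound up to the first satisfying assignment.

\subsection{Networks}

A \emph{network} has a capacity $C$, an integer $U\ge2$, a sequence of \emph{stations} ordered from left to right, and a set of \emph{rods}.
A rod $\rho$ has a height $h_\rho$ and takes an integer value $v_\rho\in[0,u_\rho]$. Here $u_\rho\le U$, with
$u_\rho=U$ unless stated otherwise. Each rod is an \emph{output} of one station and an \emph{input} of another.
It is \emph{forward} if it leads from left to right, and \emph{backward} otherwise.
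It \emph{passes} the stations strictly between its ends. At each of its two stations, it lies on the side that faces the other one.

Each station has a \emph{width} $\omega\ge 1$. The heights on each of its sides add up to at most $\omega$, and the heights
of the rods that pass it add up to at most $C-\omega$. There are two kinds of stations.
\begin{itemize}
\item At a \emph{copy station}, the inputs and outputs all have the same direction, and $h_i+h_o>\omega$ for each
input $i$ and output $o$. It requires $v_o\ge v_i$ for all these pairs. With a single rod, it requires nothing.
\item A \emph{sum station} has exactly one output $o$, an integer \emph{constant} $c$ with $-U<c\le U$, and a
\emph{gauge} $g\ge1$ that divides $\omega$ and the heights of its inputs and output. It requires
\begin{equation}\label{eq:sum}
h_ov_o\ \ge\ \sum_{\text{inputs } i}h_iv_i+gc .
\end{equation}
\end{itemize}
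A \emph{solution} is a choice of values that meets all requirements.

\paragraph{\bf The instance of a network}
Station $j$ receives a time interval $J_j=[A_j,B_j)$, of length $2U$ for a copy station and $3U$ for a sum station.
Consecutive intervals are separated by gaps of length $3UC$. With $\sigma$ stations, we get $H\le3\sigma U(C+1)$.
There are three kinds of activities.

\emph{Rods.} A rod between stations $j<k$ becomes an activity of the same height and of length $A_k-B_j+2U$.
Value $v$ corresponds to the start $B_j-2U+v$ for a forward rod, and $B_j-v$ for a backward rod.
In both cases the activity covers all of $[B_j,A_k)$. In addition,
\begin{quote}
a rod of value $v$ reaches $v$ time units into the station where it is an input, and $2U-v$ time units into the station
where it is an output.
\end{quote}

\emph{Blockers.} A fixed activity occupies $J_j$. Its height is such that it and the passing rods together use exactly
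$C-\omega$. It is omitted if this height is zero, and split into activities of height one if $C\le4$.

\emph{Fillers.} For a sum station, let $\lambda=\omega/g$ and define $F$ by
\begin{equation}\label{eq:F}
gF=3U\omega-2Uh_o+gc .
\end{equation}
Since $g\le h_o\le\omega$, we have $0<F\le3U\lambda$. The fillers have height $g$, window $J_j$ and total length $F$.
The first has length $\lceil F/\lambda\rceil$, and the others are defined in the same way from the length that remains.
There are $O(\lambda\log(2F))$ of them. They can be packed into any $\lambda$ bins with integer sizes of total at least $F$:
the first fits into the largest bin, and induction applies to the others.

\begin{lemma}\label{lem:schedule}
Every solution of a network extends to a schedule of its instance.
\end{lemma}
\begin{proof}
Place the rods according to their values. A rod that covers a gap either passes the preceding station or lies on its right side,
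so gaps are not overloaded. Within a station, a capacity $\omega$ is left for inputs, outputs and fillers.

At a copy station, inputs and outputs come from opposite sides. They do not meet, since $v_i+(2U-v_o)\le2U$.

At a sum station, cut the capacity $\omega$ into $\lambda$ lanes of height $g$. Give disjoint sets of lanes to the rods on the left,
and do the same on the right. A lane holds at most two rods, at most one of which is an output. They do not meet, since $U+2U\le3U$.
The free part of each lane is an interval, and these intervals have total length
\[
\frac1g\Bigl(3U\omega-h_o(2U-v_o)-\sum_ih_iv_i\Bigr)\ge F
\]
by (\ref{eq:sum}) and (\ref{eq:F}). The fillers fit into them. \qed
\end{proof}

Given a subdomain, the \emph{level} $\ell_\rho$ of a rod is the least value that it still allows.
The placement with value $\ell_\rho$ is extreme. The mandatory part of an input $i$ reaches $\ell_i$ units into its station.

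\begin{lemma}\label{lem:levels}
The levels of a TTEF-stable subdomain form a solution of the network. For the requirements of copy stations, TT-stability is enough.
\end{lemma}
\begin{proof}
\emph{Case 1: a copy station.} If $\ell_o<\ell_i$, then $\ell_i+(2U-\ell_o)>2U$. The placement of $o$ with value $\ell_o$
then meets $M_i$ inside the station. The load at such a time is at least $C-\omega+h_i+h_o>C$, which contradicts TT-stability.

\emph{Case 2: a sum station.} Let $J$ be its interval, $\Omega$ the set of its unfixed fillers, and $P$ the placement of $o$ with value $\ell_o$.
With brackets denoting indicators, put
\[
L(t)=h_o[t\in P]+\sum_{b\notin\Omega\cup\{o\}}h_b[t\in M_b].
\]
TT-stability gives $L(t)\le C$ for every $t$. If $\Omega\ne\emptyset$, then (\ref{eq:ttef}) reads
$E_\Omega+\sum_{t\in I_\Omega}L(t)\le C|I_\Omega|$, and $I_\Omega\subseteq J$. Whether or not $\Omega$ is empty, we obtain
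$E_\Omega+\sum_{t\in J}L(t)\le3UC$. Fixed fillers are counted in $L$, so
\[
gF+3U(C-\omega)+h_o(2U-\ell_o)+\sum_ih_i\ell_i\ \le\ 3UC .
\]
By (\ref{eq:F}), this is (\ref{eq:sum}) for the levels. \qed
\end{proof}

\begin{proposition}\label{prop:char}
On the instance of a network, a TTEF-saturating algorithm fails if and only if the network has no solution.
Otherwise, the levels that it returns form the componentwise least solution.
\end{proposition}
\begin{proof}
If a domain is returned, its levels form a solution by Lemma~\ref{lem:levels}. If $v$ is any solution,
Lemma~\ref{lem:schedule} gives a schedule that the algorithm must keep. So it does not fail, and $\ell\le v$. \qed
\end{proof}

\subsection{Computing with Capacity Three}

A \emph{program} has a read-only integer input $x\ge0$ and one register $w$, initially zero. It is a sequence of instructions
\[
w\gets w+c\ \ (c\in\mathbb N),\qquad w\gets2w,\qquad w\gets\lfloor w/2\rfloor,\qquad w\gets w+x,
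\]
and it computes the final value of $w$. Each instruction is nondecreasing in $w$ and in $x$.

\begin{lemma}\label{lem:program}
Let $m\ge1$ programs with $S$ instructions in total compute $f_1,\dots,f_m$. Let $U\ge2$ be an upper bound on an integer $R\ge 0$, on
their constants, and on their register values for inputs in $[0,R]$. One can build a network with $O(S+m)$ stations of width $2$,
heights in $\{1,2\}$, and a rod $\rho^*$ with $u_{\rho^*}=R$ whose set of values over all solutions is
\[
\{x\in[0,R]\;:\;f_j(x)\le x\text{ for all }j\}.
\]
Its capacity is $3$ if $m=1$, and can be taken to be $4$ for every $m$.
\end{lemma}

\begin{table}[t]
\centering
\caption{Stations of each step, in left-to-right order. Widths are 2 and gauges are 1.
Rods $Y$ and $Z$ have height 2, and the others have height 1. Rods $x,x',z,Z$ are backward, and the others are forward.}
\label{tab:gadgets}
\setlength{\tabcolsep}{5pt}
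\begin{tabular}{|l|l|l|l|l|l|}\hline
step & kind & left side & right side & passing & requirement\\ \hline
$w\gets w+c$ & sum & $w$ & $w'$ & $x$ & $w'\ge w+c$\\ \hline
$w\gets 2w$ & copy & $w$ & $Y$ & $x$ & $Y\ge w$\\
 & sum & $Y$ & $w'$ & $x$ & $w'\ge 2Y$\\ \hline
$w\gets\lfloor w/2\rfloor$ & sum & $w$ & $Y$ & $x$ & $2Y\ge w-1$\\
 & copy & $Y$ & $w'$ & $x$ & $w'\ge Y$\\ \hline
$w\gets w+x$ & sum & $w$ & $w',z$ & $x$ & $w'\ge w+z$\\
 & copy & $x,z$ & $Z$ & $w'$ & $x\ge Z,\ z\ge Z$\\
 & copy & $Z$ & $x'$ & $w'$ & $Z\ge x'$\\ \hline
merge & copy & $y,w$ & $Y$ & $x$ & $Y\ge y,\ Y\ge w$\\
 & copy & $Y$ & $y'$ & $x$ & $y'\ge Y$\\ \hline
close & sum & $w,x$ & none & none & $x\ge w$\\ \hline
\end{tabular}
\end{table}

\begin{proof}
Let first $m=1$. We build the network from left to right. Between two instructions, exactly two rods are still waiting for their right ends:
a backward rod $x$ and a forward rod $w$, both of height one. At the beginning, each gets its left end at a copy station with no other input or output.
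Every instruction adds the stations of Table~\ref{tab:gadgets}, after which primed rods replace the unprimed ones.
The step \emph{close} ends the network, and its output is $\rho^*$.
Each side of a station has total height at most two. At a copy station, an input and an output have total height three.
At most one rod, of height one, passes any station. So $C=3$ suffices.

For $m>1$, call $y$ the last forward rod of the first program and leave its right end open.
For each further program, start a new rod $w$ at a single-rod copy station, lay out the program while $y$ passes,
and apply \emph{merge}. Finally apply \emph{close} with $y$ in place of $w$. Passing rods now have total height at most two, so $C=4$ suffices.

Suppose that $\xi\in[0,R]$ and $f_j(\xi)\le\xi$ for all $j$. Give the value $\xi$ to every backward rod.
From left to right, give each forward rod the least value that its station allows. These are register values of the runs on
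input $\xi$, or maxima of results. They are thus at most $U$, and \emph{close} is satisfied.

Conversely, let $\rho^*$ have value $\xi$ in a solution. The copy stations force all backward rods to be at least $\xi$.
For integers, $2Y\ge w-1$ means $Y\ge\lfloor w/2\rfloor$. By monotonicity, each forward rod is at least the corresponding register value on input $\xi$.
Then \emph{merge} and \emph{close} give $\xi\ge\max_jf_j(\xi)$. \qed
\end{proof}

A program is monotone, so it cannot compute a bit of $x$. It can, however, compute $x$ plus a bit, or $x$ plus its complement.
We identify $x\in[0,2^k)$ with the assignment given by its binary digits $x_0,\dots,x_{k-1}$.

\begin{lemma}\label{lem:clause}
Let $\gamma$ be a clause with $d$ literals, possibly repeated, where $d$ is a power of two.
There is a sequence of $O(dk^2)$ instructions that, for every $x\in[0,2^k)$ and every initial $w\ge0$, adds
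\[
x+[x\text{ falsifies }\gamma]
\]
to the register. Its constants are at most $4d\,2^k$, and so are its register values if initially $w=0$.
\end{lemma}
\begin{proof}
Let $q_i=\lfloor x/2^{i+1}\rfloor$ and $r_i=\lfloor(x+2^i)/2^{i+1}\rfloor$. Then $r_i-q_i=x_i$, and
$r_i+q_i=\lfloor x/2^i\rfloor$ by Hermite's identity. Telescoping gives $x=r_0+\dots+r_j+q_j$, hence
\[
x+x_j=\sum_{i<j}r_i+2r_j,\qquad x+(1-x_j)=\sum_{i<j}r_i+2q_j+1 .
\]
Let $\nu$ be the number of false literals of $\gamma$. Adding one such identity per literal gives
\[
dx+\nu=c+\sum_{i<k}(\alpha_ir_i+\beta_iq_i),
\]
where $c\le d$ and $\alpha_i+\beta_i\le2d$, and these nonnegative integers do not depend on $x$.

To add $r_i$ to the register, double it $i+1$ times, add $x$, add $2^i$, and halve it $i+1$ times.
To add $q_i$, do the same without adding $2^i$. The sequence for $\gamma$ doubles $\log_2d$ times, adds the terms
$r_i$ and $q_i$ with their multiplicities by decreasing $i$, adds $c$, and halves $\log_2d$ times. The result is
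$\lfloor(dw+dx+\nu)/d\rfloor=w+x+[\nu=d]$.

Suppose that initially $w=0$. Since $q_i,r_i\le2^{k-i-1}$, the register is below $2d\,2^{k-i}$ after a term of index $i$ has been added.
During that addition it is therefore below $2^{i+1}\cdot2d\,2^{k-i}=4d\,2^k$. After adding $c$ it equals $dx+\nu\le d\,2^k$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:np}]
Let $\varphi$ be a CNF formula on $k$ variables with at most four literals per clause. By repetition, we may assume that each clause has four literals
and that the number $m$ of clauses is a power of two. Concatenate the sequences of Lemma~\ref{lem:clause},
add $m-1$, and halve $\log_2m$ times. If $x$ falsifies $V$ clauses, this program computes
\[
f(x)=\Bigl\lfloor\frac{mx+V+m-1}{m}\Bigr\rfloor=x+[V>0].
\]
Its length $S$ is polynomial, and $U=2^S(2^{k+4}+m)$ bounds its constants and register values.
Apply Lemma~\ref{lem:program} to this single program, with $R=2^k-1$.
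The resulting instance is built in polynomial time, and has $C=3$ and heights in $\{1,2\}$.
By Proposition~\ref{prop:char}, any TTEF-saturating algorithm, such as the ER loop, fails exactly when $\varphi$ is unsatisfiable.
Otherwise the level of $\rho^*$ is the least satisfying assignment.
Up to negating the variables, finding this assignment is the $\mathrm{FP}^{\mathrm{NP}}$-complete problem of Krentel~\cite{Kre88}.
(Auxiliary variables used to shorten clauses can be taken as the least significant bits.)

For the upper bounds, ER-stability can be tested in polynomial time. Indeed, for given $a$ and $P$, both sides of (\ref{eq:er}) are
affine in $(t_1,t_2)$ on each cell of an arrangement of $O(n)$ lines. The test is thus a polynomial number of integer programs in two variables;
see~\cite{DP14} for a direct method. An ER-stable subdomain therefore certifies that the fixpoint exists.
Each bound of the fixpoint is found by binary search, with NP queries such as ``is there an ER-stable subdomain with $\est a\le t$?''. \qed
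\end{proof}

Even a rough estimate of the fixpoint of a feasible instance is hard to obtain.

\begin{corollary}
Fix $0<\varepsilon<1$. Given a feasible instance with $C=3$ and heights in $\{1,2\}$, and an activity with $N\ge2$ possible starts,
it is NP-hard to distinguish between these two cases: the ER fixpoint fixes the activity; the activity has starts
at least $N-N^\varepsilon$ apart in two schedules.
\end{corollary}
\begin{proof}
Let $\varphi$ be a 3-CNF formula on $x_0,\dots,x_{k_0-1}$, and put $k=\lceil k_0/\varepsilon\rceil$ and $N=2^k$.
Apply the previous reduction to the clauses $\gamma\vee x_i$, for $\gamma$ in $\varphi$ and $i<k$.
They express that $\varphi$ holds or $x=N-1$, so the instance is feasible.
If $\varphi$ is unsatisfiable, $\rho^*$ gets level $N-1$ and is fixed.
Otherwise both $N-1$ and a value below $2^{k_0}\le N^\varepsilon$ occur in schedules. \qed
\end{proof}

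\begin{proof}[of Theorem~\ref{th:seth}]
Fix a power of two $d$, and take a $d$-CNF formula on $k$ variables. It has at most $(2k)^d$ distinct clauses.
Use one program per clause, as given by Lemma~\ref{lem:clause}, and apply Lemma~\ref{lem:program} with $R=2^k-1$ and $U=4d\,2^k$.
The network has a solution exactly when the formula is satisfiable. Its instance has $C=4$, $n=k^{O(d)}$ and $H\le2^kk^{O(d)}$.
By Proposition~\ref{prop:char}, an algorithm as in the statement solves $d$-SAT in time $2^{(1-\varepsilon)k}k^{O(d)}$.
As $d$ is arbitrarily large, this contradicts SETH. \qed
\end{proof}

\subsection{Edge-Finding}

When EF is applied to the fillers of a station, it ignores the energy of the passing rods. We make these rods so thin that the error disappears in rounding.
A \emph{turn} is a sum station with a single input $i$, on the same side as its output $o$, such that
$h_i+h_o=\omega$ and $g>3U(C-\omega)$.

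\begin{lemma}\label{lem:turn}
If all sum stations of a network are turns, the levels of an EF-stable subdomain form a solution.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:levels} covers the copy stations. Consider a turn with interval $[A,B)$, and let $\Omega$ be the set of all its fillers.
By symmetry, assume that $i$ and $o$ lie on the right. Then $\est o=B-2U+\ell_o\ge A$.
Put $B^*=B-\ell_i$ and $I^*=[A,B^*)$. Every placement of $o$ reaches at least $U\ge\ell_i$ units into the station,
so the mandatory parts of rods and blockers use the whole capacity on $[B^*,B)$.
By TT-stability, the latest placement of each filler avoids this interval. Hence $I_\Omega\subseteq I^*$. We claim that
\begin{equation}\label{eq:turn}
h_o(B^*-\est o)+E_\Omega\le C|I^*| .
\end{equation}

\emph{Case 1: $E_\Omega\le(C-h_o)|I_\Omega|$.} The claim follows from $|I_\Omega|\le|I^*|$ and $B^*-\est o\le|I^*|$.

\emph{Case 2: $E_\Omega>(C-h_o)|I_\Omega|$.} The premise of (\ref{eq:ef}) holds for $a=o$, because $p_o>3UC$.
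Its conclusion can be written $h_o(\lct\Omega-\est o)+E_\Omega\le C|I_\Omega|$.
Adding $h_o(B^*-\lct\Omega)\le C(|I^*|-|I_\Omega|)$ gives the claim.

Now substitute $B^*-\est o=2U-\ell_o-\ell_i$, $|I^*|=3U-\ell_i$ and $E_\Omega=gF$ in (\ref{eq:turn}). We get
\[
h_o\ell_o\ \ge\ (C-h_o)\ell_i+gc-3U(C-\omega)\ >\ h_i\ell_i+gc-g .
\]
The first and last expressions are multiples of $g$, so (\ref{eq:sum}) holds. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:ef}]
We use the encoding of 3-SAT by residues due to Stockmeyer and Meyer~\cite{SM73}.
Associate the first $k$ primes with the variables, and let $U$ be their product.
An integer $x$ makes a variable true when its prime divides $x$. The truth of a clause then depends only on $x$ modulo a product of at most three of these primes.
Listing the falsifying residues gives polynomially many pairs $(a_j,b_j)$, $1\le j\le m$, with $0\le a_j<b_j\le U$ and $b_j$ polynomially bounded.
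We may assume $m\ge1$. The formula is satisfiable exactly when some $x\in[0,U]$ has $x\not\equiv a_j\pmod{b_j}$ for all $j$.
For such a range of $x$, the $j$th condition holds exactly when some integer $y_j\in[0,U]$ satisfies
\begin{equation}\label{eq:inc}
b_jy_j\ge x+1-a_j\qquad\text{and}\qquad x\ge b_jy_j+a_j-b_j+1 ,
\end{equation}
since this asks for a multiple of $b_j$ strictly between $x-a_j$ and $x-a_j+b_j$.

Let $\omega_0=(6mU+1)\prod_j(b_j+1)$, $g_j=\omega_0/(b_j+1)$ and $C=\omega_0+2m$. Thus $g_j>3U(C-\omega_0)$.
For each $j$, create two turns $L_j$ and $R_j$ of width $\omega_0$ and gauge $g_j$.
Each has a backward rod of height $g_j$ and a forward rod of height $b_jg_j$, which we call \emph{thick}.
These rods lie on the right of $L_j$, whose constant is $1-a_j$, and on the left of $R_j$, whose constant is $a_j-b_j+1$.
The two requirements have the forms in (\ref{eq:inc}).

Put two copy stations just after $L_j$, and two just before $R_j$. Each of them joins one thick rod of that turn to a
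\emph{thin} rod, of height one and of the same direction. Its width is the height of the thick rod.
The groups of the $L_j$ come first, then two central copy stations of width $m$, then the groups of the $R_j$.
For each $j$, a single thin forward rod leads from the group of $L_j$ to that of $R_j$.
The $m$ thin backward rods coming from the right are the inputs of the second central station.
A central rod of height $m$ leads from there to the first central station, whose outputs are the $m$ thin backward rods going to the left.
At any station, the width and the passing thick rods add up to at most $\omega_0$, and at most $2m$ thin rods pass.
This is therefore a network of capacity $C$.

A solution of (\ref{eq:inc}) for all $j$ solves the network: give the value $x$ to all backward rods, and $y_j$ to the forward rods of index $j$.
Conversely, in a solution of the network, the values of the central rod and of the thin forward rods satisfy (\ref{eq:inc}).
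The turns have $\lambda=b_j+1$, so the instance has polynomial size.
By Lemmas~\ref{lem:schedule} and~\ref{lem:turn}, an EF-saturating algorithm fails on it exactly when the formula is unsatisfiable. \qed
\end{proof}

\section{The Hardness of One Call}

We turn to the second question. In 3SUM, one is given nonempty sets $X_0,Y_0,Z_0\subseteq\{1,\dots,N\}$ of at most $n$ integers, with $N=n^{O(1)}$,
and asks whether $x_0+y_0=z_0$ for some elements of the respective sets.
The conjecture that this needs quadratic time was refuted by Alman and Vassilevska Williams~\cite{AV26}, so we claim no quadratic lower bound.
The best known exponent is, however, about $1.92$~\cite{Sum26}. By the next theorem, an ER filter for arbitrary heights running in time $O(n^{1.9})$ would improve it,
and a nearly linear filter would solve 3SUM in nearly linear time.

\begin{theorem}\label{th:3sum}
A 3SUM instance can be transformed in time $O(n\log n)$ into a feasible CuSP instance with $O(n)$ activities and numbers of magnitude $n^{O(1)}$,
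which is ER-stable if and only if the 3SUM instance has no solution.
\end{theorem}
\begin{proof}
Let $X=\{2x_0:x_0\in X_0\}$ and $Y=\{2y_0+4N:y_0\in Y_0\}$. Let $\zeta_1<\dots<\zeta_k$ be the elements of $Z_0+2N$, and put $\zeta_0=2N$ and $\zeta_{k+1}=4N+1$.
For $x\in X$ and $y\in Y$, the midpoint $\mu=(x+y)/2$ is an integer strictly between $\zeta_0$ and $\zeta_{k+1}$.
Let $q$ be the piecewise linear interpolation of $t^2$ at the points $\zeta_i$, and let $\eta(t)=q(t)-t^2$.
On $[\zeta_i,\zeta_{i+1}]$ we have $\eta(t)=(t-\zeta_i)(\zeta_{i+1}-t)$.
So $\eta(\mu)$ is a nonnegative integer, which is zero exactly when $(x,y)$ gives a solution of 3SUM.

\emph{Tents.} For $1\le i\le k$, create an activity of length $6N$, window $[\zeta_i-6N,\zeta_i+6N)$ and height $2\delta_i$,
where $\delta_i=\zeta_{i+1}-\zeta_{i-1}$ is the increase of the slope of $q$ at $\zeta_i$. Their total height $T$ is $O(N)$.
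The minimum intersection of tent $i$ with $[x,y)$ is
\[
\min(\zeta_i-x,\,y-\zeta_i)=y-\zeta_i-2\max(0,\mu-\zeta_i).
\]
Since $q(\mu)=(\zeta_0+\zeta_1)\mu-\zeta_0\zeta_1+\sum_i\delta_i\max(0,\mu-\zeta_i)$, the tents contribute the energy
$\Lambda(x,y)-(x+y)^2-4\eta(\mu)$, where
\[
\Lambda(x,y)=\sum_i2\delta_i(y-\zeta_i)+2(\zeta_0+\zeta_1)(x+y)-4\zeta_0\zeta_1 .
\]

\emph{Units.} For an integer $K$, put $\kappa_x=K-2x$ and
\[
V(x,y)=K(y-x)+3x^2+y^2+1-\Lambda(x,y).
\]
This is a function of $x$ plus a function of $y$, and all its terms except the first are $O(N^2)$.
Choose $K=O(N^2)$ so large that every $\kappa_x$ exceeds $T$, and that $V$ is positive, decreasing in $x$ and increasing in $y$ on $X\times Y$.
With $x^*=\max X$ and $y^*=\min Y$, create these activities of length one:
\begin{itemize}
\item one with window $[x^*,y^*)$ and height $V(x^*,y^*)$;
\item for consecutive $x<x'$ in $X$, one with window $[x,y^*)$ and height $V(x,y^*)-V(x',y^*)$;
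\item for consecutive $y<y'$ in $Y$, one with window $[x^*,y')$ and height $V(x^*,y')-V(x^*,y)$.
\end{itemize}
A unit contributes its height to the intervals that contain its window, and nothing to the others. The units thus contribute $V(x,y)$ to $[x,y)$.
If $W(I)$ denotes the sum of $h_bMI^b(I)$ over tents and units, then
\begin{equation}\label{eq:W}
W([x,y))=\kappa_x(y-x)+1-4\eta(\mu)\qquad(x\in X,\ y\in Y).
\end{equation}

\emph{Probes.} Let $C$ be $K$ plus the total height of tents and units. For each $x\in X$, create a probe of height $C-\kappa_x$ and length $6N$,
with start in $[x,10N+D]$, where $D$ is the total length of all activities.
The instance is feasible: place tents and units arbitrarily, and run the probes one after another from time $10N$.

If $\eta(\mu)=0$ for some $(x,y)$, then by (\ref{eq:W}) the earliest placement of probe $x$ violates (\ref{eq:er}) on $[x,y)$.

Conversely, suppose that $a$, $P$ and $I=[t_1,t_2)$ violate (\ref{eq:er}). Then $|I|<D$, because the total energy is at most $CD$.
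Also $t_1<10N$, because otherwise all minimum intersections vanish. So $I$ misses the latest placements of all probes.
Tents and units have total height at most $C$, hence $P$ is the earliest placement of some probe $x$.
Let $I'=I\cap P$. From $W(I)\le W(I')+C(|I|-|I'|)$ and the violation, we get $W(I')>\kappa_x|I'|$.

As $\kappa_x>T$, the interval $I'$ contains the window of a unit. Shrink it to the smallest interval that contains the same unit windows.
Each removed time unit lowers $W$ by at most $T$, so the inequality is preserved. The new interval is $[x',y)$ with $x'\in X$, $x'\ge x$ and $y\in Y$.
Since $\kappa_{x'}\le\kappa_x$, equation (\ref{eq:W}) gives $4\eta((x'+y)/2)<1$. So 3SUM has a solution. \qed
\end{proof}

\section{Discussion and Future Work}

The two configurations compared in~\cite{DP13} lie on opposite sides of a complexity boundary.
TT followed by the ER checker is strongly polynomial, by Proposition~\ref{prop:tt}.
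Saturating TT with TTEF is NP-hard already for $C=3$. Unless $\mathrm{P}=\mathrm{NP}$, a propagator with a polynomial time guarantee
must sometimes stop while a TT or TTEF deduction is still available.

These are worst-case statements, and we report no experiments. The instances of Theorems~\ref{th:np}--\ref{th:ef} have exponentially large horizons.
This is unavoidable, since the plain loop is pseudo-polynomial, and it means that these theorems do not predict running times on benchmarks with short horizons.
Theorem~\ref{th:3sum} has a polynomial horizon but uses many distinct heights.

The complexity of the ER fixpoint remains open for $C\le2$, and for unit heights with arbitrary capacity, where adjustments involve no rounding.
We also do not know whether Theorem~\ref{th:ef} holds for a constant capacity, or whether Theorem~\ref{th:seth} holds for $C=3$.

\end{document}
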